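# Under-bagging nearest neighbors with unbounded labels: $R^2$ determines the rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under-bagging flattens the label distribution by sub-sampling and averages nearest neighbor regressors over the sub-samples. Its theory assumes a density bounded away from zero, which excludes Gaussian noise. We determine what happens when the labels are unbounded. The difficulty is governed by a tail coefficient $r\in[0,1]$, which equals the usual $R^2$ when signal and noise are Gaussian. Under $\alpha$-Hölder smoothness in dimension $d$, the balanced regression function has pointwise minimax error $n^{-\min\{r,\alpha/(2\alpha+d)\}+o(1)}$. For $r>0$ we also find the best exponent of under-bagging for every number of rounds, optimized over all acceptance probabilities computed from the labels. Under-bagging reaches the minimax exponent if and only if $r\ge1/2$, and a single under-sample does so if and only if $r=1$. A label-stratified rule is always optimal up to logarithms. For a bounded signal in Gaussian noise, no estimator converges at a polynomial rate.

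**Keywords:** long-tailed regression; unbounded labels; under-sampling; bagging; nearest neighbors; minimax rates

## 1. Introduction

Long-tailed regression gives rare label values the same importance as common ones. Cost-sensitive methods do this by changing the loss [1–3], and re-sampling methods by changing the data [4,5]. With full balancing, both aim at the regression function that would arise if the labels were uniformly distributed.

Hang, Wen and Lin [5] proposed under-bagging nearest neighbors for long-tailed regression (UNNLR), extending a classification method [6]. They state the classical nonparametric rate for labels in $[0,1]$ and a sufficiently smooth joint density bounded above and below. Other labels are brought into $[0,1]$ by min–max scaling. Their synthetic example, however, is $Y=\tan X$ plus Gaussian noise. Here the label range grows with the sample, and balancing gives the largest weights to points that are rare because their noise was extreme. This suggests a question: *when the tail of the labels comes partly from signal and partly from noise, how well can the balanced regression function be learned, and does under-bagging learn it that well?*

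The closest optimality results do not cover this case. Chatterji et al. [7] prove that under-sampling is minimax for binary label shift. For continuous target shift, Gogolashvili [8] obtains the no-shift rate with bounded labels and known weights satisfying a Bernstein moment condition, and Liu and Guo [9] estimate the weights on a compact label space. In our setting the weights are unknown and can have infinite variance, even conditionally on the covariate. Ren et al. [3] observed experimentally that re-weighting deteriorates as normal or exponential labels become more skewed.

Some of the mechanisms below are known in other problems. Khan and Tamer [10] showed that rates of inverse-weighted estimators depend on relative tail thickness; see also [11]. Inverse Gaussian weights produce the stable limits of harmonic mean estimators [12]. Unbounded supports under covariate shift are studied in [13,14], where the shift leaves the regression function unchanged.

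Our contributions are the following.

(i) **Minimax rate.** We find the pointwise minimax risk, up to logarithms, around each distribution in a broad family with unbounded labels. For Gaussian signal and noise, the exponent is the smaller of $R^2$ and the classical exponent. The barrier $n^{-R^2}$ remains when the signal and the covariate distribution are known.

(ii) **Exact value of bagging.** We find the best exponent of under-bagging for every number of rounds. The lower bound covers all label-based acceptance probabilities, and histogram probabilities attain it.

(iii) **Bounded signals.** For models such as the tangent example, the minimax error is $\exp\{-(c+o(1))\sqrt{\log n}\}$ with an explicit $c$. One under-sample of $n^{o(1)}$ points attains it.

## 2. Preliminaries

### 2.1. Notations

Fix a query point $x_0\in\mathbb R^d$, and let $\mathbb B_t$ be the closed ball of radius $t$ around it. Lebesgue measure is denoted by $|\cdot|$. Fix $\alpha\in(0,1]$ and put
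$$D=d/\alpha,\qquad \gamma=\frac{\alpha}{2\alpha+d}=\frac1{2+D},\qquad M=\lceil\log^2n\rceil .$$
We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $\preceq$ for an inequality up to a fixed power of $M$. Constants depend only on $\alpha$, $d$, $x_0$ and the reference distribution below. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Throughout, $n$ is sufficiently large.

### 2.2. Balanced regression with unbounded labels

We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, from a distribution $P$ on $\mathbb R^d\times\mathbb R$ with density $p$ and label density $\pi_P$. The balanced regression function at $x_0$ is
$$f_P=\frac{\int y\,q_P(y)\,dy}{\int q_P(y)\,dy},\qquad q_P(y)=\frac{p(x_0,y)}{\pi_P(y)} .\tag{2.1}$$
This is formula (A.2) of [5] with label space $\mathbb R$. It is the limit of the Bayes predictions for the loss $(y-f(x))^2/\pi_P(y)$ on growing label windows. The balanced measure $p/\pi_P$ now has infinite mass, so we measure error pointwise.

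**Assumption 2.1.** The reference distribution $P_0$ has a density $p_0$ that is continuously differentiable in $y$, a continuous label density $\pi$, and $\mathbb E Y^2<\infty$. There are $h_0,c,C>0$ such that, for all $x,x'\in\mathbb B_{h_0}$ and $y\in\mathbb R$:

1. $0<p_0(x,y)\le Ce^{-c|y|}\pi(y)$;
2. $|\log p_0(x,y)-\log p_0(x',y)|\le C(1+y^2)\|x-x'\|^\alpha$;
3. $|\partial_y\log p_0(x,y)|\le C(1+y^2)$ and $\int|\partial_yp_0(z,y)|\,dz\le C(1+y^2)\pi(y)$.

Let $\mathcal P$ consist of the distributions with density $vp_0$, where $1/2\le v\le2$, each $v(x,\cdot)$ is 1-Lipschitz, and each $v(\cdot,y)$ is $\alpha$-Hölder with constant 1 on $\mathbb B_{h_0}$. This is the analogue of Assumption 4.2 of [5], with $P_0$ in place of Lebesgue measure. Define
$$\mathcal R_n(\hat f)=\sup_{P\in\mathcal P}\mathbb E_P|\hat f-f_P|,\qquad \mathcal R_n^*=\inf_{\hat f}\mathcal R_n(\hat f).$$

Our main example is the *Gaussian noise model*
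$$Y=m(X)+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }X.\tag{2.2}$$
In this model we assume that $\mathbb E\,m(X)^2<\infty$, that $m$ and the density $p_X$ of $X$ are $\alpha$-Hölder near $x_0$, and that $p_X(x_0)>0$. We also assume that $m(X)-m(x_0)$ takes each sign with positive probability. Assumption 2.1 then holds (Lemma A.2).

### 2.3. The tail coefficient of determination

Write $g(y)=p_0(x_0,y)$, $q=g/\pi$ and $f_0=f_{P_0}$. Define
$$r_\pm=1-\lim_{y\to\pm\infty}\frac{\log\pi(y)}{\log g(y)},\qquad r=\min\{r_-,r_+\}\in[0,1].$$
Statements involving $r$ assume that these limits exist. In model (2.2) there are three basic cases.

- If $m(X)\sim N(\mu,\tau^2)$, then $r=\tau^2/(\tau^2+\sigma^2)=R^2$.
- If $m(X)$ has a density with exponential or polynomial tails on both sides, then $r=1$.
- If $m(X)$ is bounded, then $r=0$.

The general bounds use two functionals, with $\sup\emptyset=0$:
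$$\Lambda_\nu(\ell)=\sup_y\frac{q(y)}{(1+\ell g(y))^{\nu}},\qquad \Psi(t)=\sup\{q(y):\pi(y)\le t\}.$$

## 3. Methodology

### 3.1. Under-bagging $k$-NN

A *label-driven rule with $B$ rounds* chooses an integer $k\ge1$ and probabilities $a_1,\dots,a_n$ as arbitrary measurable functions of $\mathbf Y=(Y_1,\dots,Y_n)$. In each round it accepts point $i$ with probability $a_i$, independently over points and rounds. The round returns $1/k$ times the sum of the labels of the $k$ accepted points nearest to $x_0$, or of all accepted points if there are fewer. The output is the average over the rounds.

This definition allows min–max scaling, any label density estimator, and any clipping or tempering of the probabilities. It even allows knowledge of $P_0$.

For upper bounds we use UNNLR on a fixed grid. Divide $\mathbb R$ into bins of width $w$, let $n_I$ be the number of labels in bin $I$, and set
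$$a_i=1/n_I\quad\text{for }Y_i\in I.\tag{3.1}$$
These are the probabilities (3.2) of [5] whenever some bin holds exactly one label.

### 3.2. Label-stratified nearest neighbors

Under-bagging uses one neighborhood of $x_0$ for all labels. The following rule lets rare labels use larger neighborhoods. It draws on class-specific bandwidths [15] and on the device of balancing a neighbor count against a radius [16].

Let $\mathcal J$ be the partition of $[-M,M)$ into intervals of length $M^{-2}$, called *strata*. Let $n_J$ be the number of labels in $J$. Let $\mathcal H$ be the set of powers of two in $[n^{-3},M^{-2/\alpha}]$.

**Algorithm 1: Label-stratified nearest neighbors (LSNN).**

1. For each stratum $J$, let $h_J$ be the smallest $h\in\mathcal H$ such that $\mathbb B_h\times J$ contains at least $h^{-2\alpha}$ points. Discard $J$ if there is none.
2. Divide each retained $J$ into $\lceil n_J^{1/3}\rceil$ equal bins, and put $\omega_i=|I|/n_I$ for $Y_i$ in bin $I$.
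3. For $j=0,1$, put $S_J^j=0$ if $J$ is discarded, and otherwise
$$S_J^j=|\mathbb B_{h_J}|^{-1}\sum_{i}\omega_iY_i^j\,\mathbf 1\{(X_i,Y_i)\in\mathbb B_{h_J}\times J\}.$$
4. Output $\sum_JS_J^1\big/\sum_JS_J^0$, with $0/0=0$.

The only model parameter that LSNN needs is $\alpha$.

## 4. Theoretical results

### 4.1. Minimax convergence rates

**Theorem 4.1.** *Under Assumption 2.1,*
$$\Lambda_\gamma(n)\preceq\mathcal R_n^*\le\mathcal R_n(\hat f_{\rm LSNN})\preceq\Lambda_\gamma(n).$$
*In particular, $\mathcal R_n^*=n^{-\min\{r,\gamma\}+o(1)}$.*

For a fixed noise level, a longer signal tail therefore makes the problem easier. The costly labels are those that noise at $x_0$ can produce almost as easily as the signal elsewhere can.

### 4.2. Convergence rates for under-bagging

Let $\mathcal R_n^{B}$ be the infimum of $\mathcal R_n$ over all label-driven rules with $B$ rounds. For $0<r\le1$ and $b\in[0,\infty]$, define
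$$\zeta(b)=\min\left\{\frac{1+b}{D+1+1/r},\ \frac1{D+\max\{2,1/r\}}\right\}.$$

**Theorem 4.2.** *Let Assumption 2.1 hold with $r>0$. For every $b\in[0,\infty)$,*
$$\mathcal R_n^{\lceil n^b\rceil}=n^{-\zeta(b)+o(1)},\qquad\text{and}\qquad \inf_{B\ge1}\mathcal R_n^B=n^{-\zeta(\infty)+o(1)}.$$
*For each $0<\zeta<\zeta(b)$, UNNLR with $B=\lceil n^b\rceil$, $k=\lceil n^{2\zeta-b}\rceil$ and $w=n^{-\zeta D}/k$ has risk $\preceq n^{-\zeta}$.*

The two theorems give the following comparison for $r>0$.

| Method | Reciprocal of the best exponent | Attains the minimax exponent |
|---|---|---|
| One under-sample | $D+1+1/r$ | if and only if $r=1$ |
| Under-bagging | $D+\max\{2,1/r\}$ | if and only if $r\ge1/2$ |
| LSNN | $\max\{D+2,\,1/r\}$ | always |

For example, take a bivariate normal reference with $R^2=1/3$ and $\alpha=1$. Up to factors $n^{o(1)}$, the three errors are $n^{-1/5}$, $n^{-1/4}$ and $n^{-1/3}$.

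### 4.3. Tails produced by noise

**Theorem 4.3.** *In model (2.2), let $m(X)$ be bounded. Let $\Delta$ be the distance from $m(x_0)$ to the nearer of the essential infimum and supremum of $m(X)$. Then*
$$\mathcal R_n^*=\exp\left\{-\left(\Delta/\sigma+o(1)\right)\sqrt{2\log n}\right\}.\tag{4.1}$$
*UNNLR attains (4.1) with $B=1$, $w=\exp(-\log^{2/3}n)$ and $k=\lceil w^{-1/2}\rceil$. Its under-sample has expected size $n^{o(1)}$.*

In the tangent example of [5], $\Delta=\tan(2\pi/5)-|\tan x_0|$. Convergence is slowest near the ends of the covariate range, which is where the rare labels occur.

These slow rates do not come from the size of $\mathcal P$. Let $\mathcal P_{\rm add}$ consist of the $P\in\mathcal P$ under which $X$ has density $p_X$ and $Y-m(X)$ is independent of $X$. In this class only the noise density is unknown.

**Theorem 4.4.** *In model (2.2), the minimax risk over $\mathcal P_{\rm add}$ is at least $n^{-r+o(1)}$ if $0<r<1$. If $m(X)$ is bounded, it satisfies (4.1).*

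### 4.4. Complexity analysis

By Theorem 4.2, additional rounds improve the exponent exactly until $B=n^{b^*}$, where
$$b^*=\frac{\min\{1/r-1,\,1\}}{D+\max\{2,1/r\}}\le\gamma .$$
Thus $n^\gamma$ rounds always give the best exponent available to under-bagging, and this many are needed only at $r=1/2$.

## 5. Conclusions

With unbounded labels, the rate of balanced regression depends on how much of the label tail is explained by the covariates. Bagging fully repairs the exponent lost by under-sampling when $r\ge1/2$. For $0<r<1/2$, no label-based acceptance probabilities suffice, whereas label-dependent neighborhoods do.

The results concern pointwise error and $\alpha\le1$, and we have not optimized logarithmic factors. The lower bound in Theorem 4.2 does not cover tuning that uses the covariates. The other lower bounds apply to all estimators.

## Appendices

## A. Error analysis

We take $x_0=0$. The values of $g,\pi,q$ at the midpoint of a stratum $J$ are denoted by $g_J,\pi_J,q_J$. All bounds are uniform over $P\in\mathcal P$.

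### A.1. Local regularity and tail behavior

**Lemma A.1.**

(a) *We have $\pi_P\asymp\pi$, $q_P\asymp q$, $\int q_P\asymp1$ and $|f_P|\lesssim1$. The functions $\log\pi_P$ and $\log q_P$ are locally Lipschitz with derivatives $O(1+y^2)$. Moreover, $g(y)\to0$ as $|y|\to\infty$.*

(b) *On each stratum, $g,\pi,q$ vary by bounded factors. For $\|x\|\le M^{-2/\alpha}$ and $|y|\le M$,*
$$p(x\mid y)\asymp q(y),\qquad p(x\mid y)=q_P(y)\big(1+O(M^2\|x\|^\alpha)\big).$$

(c) *Given any labels, the probability that a point with label outside $[-M,M)$ lies in $\mathbb B_{h_0}$ is negligible.*

**Lemma A.2.** *Let $\nu>0$, $\ell\to\infty$ and $t\to0$.*

(a) *We have $\Lambda_\nu(\ell)=\ell^{-\min\{r,\nu\}+o(1)}$. If $0<r<1$, then $\Psi(t)=t^{r/(1-r)+o(1)}$. If $r=1$, then $\Psi(t)=O(t^A)$ for every $A$.*

(b) *Model (2.2) satisfies Assumption 2.1. If $m(X)$ is bounded, then $\Lambda_\nu(\ell)=\exp\{-(\Delta/\sigma+o(1))\sqrt{2\log\ell}\}$.*

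### A.2. Error analysis for LSNN

**Proposition A.3.** *Outside an event of negligible probability, for all $J\in\mathcal J$ and $j=0,1$,*
$$\Big|S_J^j-\int_Jy^jq_P(y)\,dy\Big|\preceq q_J(1+ng_J)^{-\gamma}.$$

### A.3. Error analysis for UNNLR

For $H\le M^{-2/\alpha}$, call a point *local* if it lies in $\mathbb B_H\times[-M,M)$. Given a label-driven rule $\hat f$, let $\hat f_H$ use only the accepted local points, giving each missing neighbor a fixed label $z\in[-M,M]$. Adding, deleting or moving one accepted point changes a round of $\hat f_H$ by at most $2M/k$. Put
$$s=\sum_{i:\,Y_i\in[-M,M)}a_iq(Y_i)\lesssim n.\tag{A.1}$$

**Lemma A.4.** *If $sH^d\gtrsim kM$, then $\mathbb E_P[\,|\hat f-\hat f_H|\mid\mathbf Y]$ is at most $M+\max_i|Y_i|$ times a negligible quantity, uniformly in $B$.*

**Proposition A.5.** *Let $w\ge M/n$ and $h=(kw)^{1/d}$, and suppose $M^{1/d}h\le M^{-2/\alpha}$. Then UNNLR satisfies*
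$$\mathcal R_n(\hat f)\preceq h^\alpha+(kB)^{-1/2}+\Lambda_{1/2}(nh^d)+\Psi\big(M/(nw)\big).$$

The four terms are the approximation error, the bagging error, the sample error and the error due to empty bins.

### A.4. Error analysis for the lower bounds

Let $\mathcal J^*$ be the set of strata at distance at least 1 from $f_0$, and let $J_0$ be the stratum containing $f_0+2$. Since $g$ and $q$ are of order one near $f_0$, and $q$ is negligible outside $[-M,M)$,
$$\Lambda_\nu(\ell)\asymp\max_{J\in\mathcal J^*}q_J(1+\ell g_J)^{-\nu}\qquad(0\le\ell\le n).\tag{A.2}$$
Fix a Lipschitz function $\kappa$ supported in $\mathbb B_1$, with $|\kappa|\le1$, $\kappa(0)=1$ and $\int\kappa=0$. Let $\chi_J$ be the tent function of height one on $J$.

**Lemma A.6.** *There is $c_1>0$ such that, for $J\in\mathcal J^*$, $t\in\mathcal H$ and $0<\eta\le c_1t^\alpha$, the function*
$$p(x,y)=p_0(x,y)+\eta\, g_J\,\kappa(x/t)\chi_J(y)$$
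*is the density of a distribution $P=P_{J,t,\eta}\in\mathcal P$ with label density $\pi$. The difference $p(x\mid y)-p_0(x\mid y)$ is $O(\eta q_J)$ and vanishes outside $\mathbb B_t\times J$. Moreover, $|f_P-f_0|\gtrsim\eta q_JM^{-2}$.*

**Proposition A.7.** *For a constant $C$, uniformly in $B$,*
$$\mathcal R_n^B\succeq\inf_{h>0,\ 0\le s\le Cn}\ \min\Big\{1,\ h^\alpha+(1+Bs)^{-\gamma}+\Lambda_{1/2}(nh^d)+\Psi\big(s/(nM^8)\big)\Big\}.$$

## B. Proofs

We use the Chernoff, Efron–Stein and symmetrization inequalities [18], and Bernstein's inequality in the following form. If $|F|\le A\mathbf 1_S$, then with probability at least $1-2e^{-M}$,
$$\Big|\sum_iF(X_i,Y_i)-n\mathbb E_PF\Big|\le A\big(\sqrt{2MnP(S)}+2M\big).\tag{B.1}$$

We also use two standard two-point bounds. Let $\mathcal E$ be the larger of the mean absolute errors of $\hat f$ under $P_0$ and $P$.

- **(T1)** If the two laws of $\hat f$ have total variation distance at most $1/2$, then $\mathcal E\ge|f_P-f_0|/4$. A Kullback–Leibler (KL) divergence of at most $1/2$ suffices [17, Chapter 2].
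- **(T2)** By the triangle inequality, $2\mathcal E\ge|f_P-f_0|-|\mathbb E_P\hat f-\mathbb E_{P_0}\hat f|$.

KL divergences of single observations will be bounded by $\chi^2$ divergences.

### B.1. Proofs related to Section A.1

*Proof of Lemma A.1.* The comparisons in (a) follow from $1/2\le v\le2$ and $q\lesssim e^{-c|y|}$. By condition 3, $\pi_P$ is locally Lipschitz and, almost everywhere,
$$|\pi_P'|\le\pi+2\int|\partial_yp_0|\,dx\lesssim(1+y^2)\pi_P .$$
The same condition bounds the derivative of $\log p(0,y)$, and hence that of $\log q_P$.

The density $\pi$ varies by a bounded factor on an interval of length $(1+y^2)^{-1}$ at $y$. Therefore $\pi(y)\lesssim1+y^2$, and $g=q\pi\to0$.

Part (b) follows from (a), condition 2 and the Hölder property of $v$. By condition 1, the probability in (c) is $O(ne^{-cM})$. □

*Proof of Lemma A.2.* (a) We have $q=g^{r_\pm+o(1)}$ as $y\to\pm\infty$, and $g$ is bounded. Hence $q\lesssim g^\rho$ on $\mathbb R$ for each fixed $0\le\rho<r$, and also for $\rho=0$ when $r=0$. This gives $\Lambda_\nu(\ell)\lesssim\ell^{-\min\{\rho,\nu\}}$. Since $g=q\pi$, it also gives $q\lesssim\pi^{\rho/(1-\rho)}$. These are the upper bounds.

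For the lower bounds, work on the side where $r$ is attained. Evaluate $\Lambda_\nu$ at $y=0$ and at a point with $g(y)=1/\ell$. Evaluate $\Psi$ at a point with $\pi(y)=t$.

(b) Normalize to $\sigma=1$ and $m(0)=0$. Write $\Theta=m(X)$, and let $\phi$ be the standard normal density. Choose $\delta_0\in(0,1/2)$ and $A$ such that both events $\{2\delta_0\le\pm\Theta\le A\}$ have positive probability. Then
$$\pi(y)\gtrsim\phi(|y|-2\delta_0).\tag{B.2}$$
Choose $h_0$ so that, on $\mathbb B_{h_0}$, the Hölder conditions hold, $|m|\le\delta_0$ and $p_X\asymp1$. Condition 1 follows from (B.2). Condition 2 and the first part of condition 3 are immediate.

For the remaining part, $\mathbb E[e^{\varepsilon^2/2}\mid Y=y]=\phi(0)/\pi(y)$. Jensen's inequality and (B.2) give
$$\frac{\int|\partial_yp_0|\,dx}{\pi(y)}=\mathbb E[\,|\varepsilon|\mid Y=y]\le\sqrt{2\log\frac{\phi(0)}{\pi(y)}}\lesssim1+|y| .$$

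Now let $\Theta$ be bounded, and let $\Delta_\pm$ be the essential supremum of $\pm\Theta$. Since $p_X(0)/q(y)=\mathbb Ee^{y\Theta-\Theta^2/2}$,
$$q(y)=\exp\{-(\Delta_\pm+o(1))|y|\}\qquad(y\to\pm\infty).\tag{B.3}$$
Put $u=\sqrt{2\log\ell}$. Evaluating at $y=\pm u$ gives the lower bound on $\Lambda_\nu(\ell)$. For the upper bound, fix $\delta\in(0,1)$. On $|y|\le(1-\delta)u$, the factor $(1+\ell g)^{-\nu}$ is polynomially small in $\ell$. Elsewhere, (B.3) gives $q\le\exp\{-(\Delta+o(1))(1-\delta)u\}$. Let $\delta\to0$. □

### B.2. Proofs related to Section A.2

*Proof of Proposition A.3.* Apply (B.1) to the following functions:

- the indicators of $\mathbb B_h\times J$, for $h\in\mathcal H$ and $J\in\mathcal J$;
- the same indicators multiplied by $y^j/\pi_P(y)$, for $j=0,1$;
- the indicators of $\mathbb R^d\times I$, where $I$ is a cell in a division of a stratum into at most $n$ equal parts.

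There are polynomially many of them, so all the inequalities hold outside an event of negligible probability. We work on the event where they hold.

*The selected radius.* Put $\mu(h)=nP(\mathbb B_h\times J)\asymp nh^dg_JM^{-2}$. Every $h\in\mathcal H$ satisfies $h^{-2\alpha}\ge M^4$. Hence $h$ passes the test in Step 1 of the algorithm if $\mu(h)\ge2h^{-2\alpha}$, and fails if $\mu(h)<h^{-2\alpha}/2$.

For a large constant $C_1$, put $\bar h=(C_1M^2/(ng_J))^{1/(2\alpha+d)}\ge n^{-3}$. If $2\bar h\le M^{-2/\alpha}$, then $J$ is retained and $h_J\le2\bar h$. Otherwise $ng_J\preceq1$. This proves the proposition for discarded strata, and shows that retained strata satisfy
$$h_J^\alpha\preceq(1+ng_J)^{-\gamma},\qquad\mu(h_J)\ge h_J^{-2\alpha}/2.\tag{B.4}$$

*The weights.* For a retained stratum, $n_J\ge M^4$, so $n_J\asymp n\pi_JM^{-2}$. Each of its bins has expected count of order $n_J^{2/3}$, and $\log\pi_P$ varies on the bin by $O(n_J^{-1/3})$. Therefore
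$$\omega_i=\frac{1+O(\sqrt M\,n_J^{-1/3})}{n\pi_P(Y_i)} .$$
Since $\pi_J\gtrsim g_J$ and $\gamma\le1/3$, we have $n_J^{-1/3}\preceq(1+ng_J)^{-\gamma}$.

*The sum.* The sum $S_J^j$ has $O(\mu(h_J))$ terms. Replacing $\omega_i$ by $1/(n\pi_P(Y_i))$ thus changes it by an amount $\preceq q_Jn_J^{-1/3}$.

For each fixed $h\in\mathcal H$, Lemma A.1(b) shows that the mean of the modified sum differs from $\int_Jy^jq_P$ by an amount $\preceq q_Jh^\alpha$. At $h=h_J$, (B.1) and (B.4) bound the deviation from this mean by a constant times
$$\frac{M\sqrt{M\mu(h_J)}}{n\pi_Jh_J^d}\preceq q_J\,\mu(h_J)^{-1/2}\lesssim q_Jh_J^\alpha .$$
Adding the three errors proves the claim. □

### B.3. Proofs related to Section A.3

*Proof of Lemma A.4.* Given the labels, the number of accepted local points in a round is a sum of independent indicators. Its mean is of order $sH^d\gtrsim kM$. By Chernoff's inequality, it is smaller than $k$ with negligible probability. Outside this event and the event in Lemma A.1(c), the two rules agree in that round. They always differ by at most $M+\max_i|Y_i|$. Take expectations in each round and average. □

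*Proof of Proposition A.5.* Put $H=M^{1/d}h$ and $z=f_P$. Then $H^d=kMw$ and $w\le\min\{h^\alpha,M^{-3}\}$. In particular, $\pi$ and $q$ vary by bounded factors on each bin meeting $[-M,M]$.

The $a_i$ sum to one in every occupied bin, so $s\lesssim1/w$. Outside an event of negligible probability, all bins in $[0,1]$ are occupied, and then $s\gtrsim1/w$. Lemma A.4, the bound $\mathbb E\max_iY_i^2\lesssim n$ and the Cauchy–Schwarz inequality show that $\mathbb E|\hat f-\hat f_H|$ is negligible.

*Bagging error.* Let $\tilde f$ be the conditional mean of $\hat f_H$ given the sample. By the Efron–Stein inequality, one round has conditional variance at most $(2M/k)^2\sum_{i\text{ local}}a_i$. The last sum has expectation $O(H^d/w)=O(kM)$. Hence
$$\mathbb E|\hat f_H-\tilde f|\preceq(kB)^{-1/2}.$$

*Reduction to balls.* Put $\xi_i=a_i(Y_i-f_P)\mathbf 1\{Y_i\in[-M,M)\}$. Then
$$\tilde f-f_P=\frac1k\sum_{i\text{ local}}\lambda_i\xi_i,$$
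where $\lambda_i$ is the conditional probability that fewer than $k$ of the local points closer than $X_i$ are accepted. The $\lambda_i$ depend on the labels, but they lie in $[0,1]$ and are nonincreasing in $\|X_i\|$. Summation by parts gives
$$|\tilde f-f_P|\le\frac1k\sup_{t\le H}|W(t)|,\qquad W(t)=\sum_i\xi_i\mathbf 1\{X_i\in\mathbb B_t\}.$$
Let $\overline W(t)=\mathbb E[W(t)\mid\mathbf Y]$.

*Approximation error and empty bins.* Put $\psi(y)=(y-f_P)q_P(y)$, so that $\int\psi=0$ and $\int|\psi'|\lesssim1$. Lemma A.1(b) gives
$$\frac1k\sup_{t\le H}|\overline W(t)|\preceq h^\alpha+\Big|w\sum_ia_i\psi(Y_i)\Big|,$$
since labels outside $[-M,M)$ contribute negligibly to the last sum. Comparing the average of $\psi$ in each occupied bin with its integral yields
$$\Big|w\sum_ia_i\psi(Y_i)\Big|\le w\int|\psi'|+\sum_{I\text{ empty}}\int_I|\psi| .$$
A bin containing some $y\in[-M,M]$ with $\pi(y)>M/(nw)$ is empty with negligible probability. Therefore
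$$\frac1k\,\mathbb E\sup_{t\le H}|\overline W(t)|\preceq h^\alpha+\Psi\big(M/(nw)\big).$$

*Sample error.* Symmetrize conditionally on the labels. Then order the points by distance and apply Doob's $L^2$ inequality to the partial sums with random signs. This gives
$$\mathbb E\sup_{t\le H}|W(t)-\overline W(t)|\le4\,\mathbb E\Big(\sum_{i\text{ local}}\xi_i^2\Big)^{1/2}\lesssim M\sum_J\mathbb E\sqrt{V_J},$$
where $V_J$ is the sum of $a_i^2$ over the local points with label in $J$.

Given $(X_i,Y_i)$ with $Y_i\in J$, we have $a_i=1/(1+N)$, where $N$ is binomial with parameters $n-1$ and $\theta\asymp w\pi_J$. The first two moments of $1/(1+N)$ are at most $1/(n\theta)$ and $2/(n\theta)^2$. The expected number of local points with label in $J$ is $O(nH^dg_J)$. Using first $\sqrt{V_J}\le\sum a_i$ and then Jensen's inequality, we obtain
$$\mathbb E\sqrt{V_J}\lesssim\frac{\min\{nH^dg_J,\ (nH^dg_J)^{1/2}\}}{nw\pi_J}\le Mk\,q_J\min\{1,(nh^dg_J)^{-1/2}\}.$$
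After summing over the $2M^3$ strata and dividing by $k$, the sample error is $\preceq\Lambda_{1/2}(nh^d)$. □

### B.4. Proofs related to Section A.4

*Proof of Lemma A.6.* The label density is unchanged because $\int\kappa=0$. The claim about conditional densities follows from $g_J/\pi\asymp q_J$ on $J$.

On $\mathbb B_t\times J$, the ratio $g_J/p_0$ is of order one. Its Hölder constant in $x$ and its Lipschitz constant in $y$ are $O(M^2)$. Thus $p/p_0-1$ has size $O(\eta)$, Hölder constant $O(\eta t^{-\alpha}+\eta M^2)$ and Lipschitz constant $O(\eta M^2)$. Since $M^2\le t^{-\alpha}$, a small $c_1$ ensures $P\in\mathcal P$.

Finally,
$$(f_P-f_0)\int q_P=\eta g_J\int_J\frac{(y-f_0)\chi_J(y)}{\pi(y)}\,dy,$$
and $y-f_0$ has constant sign and modulus at least one on $J$. □

*Proof of Proposition A.7.* Let $\mathcal A$ consist of $P_0$ and all $P_{J,t,\eta}$ with $J\in\mathcal J^*$, $t\in\mathcal H$ and $\eta=c_1t^\alpha2^{-j}$ for an integer $0\le j\le M$. This family has $M^{O(1)}$ members, all with the same label distribution. Hence every label-driven rule satisfies
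$$\mathcal R_n(\hat f)\succeq\mathbb E\,\mathcal E(\mathbf Y),\qquad\mathcal E(\mathbf Y)=\max_{P\in\mathcal A}\mathbb E_P[\,|\hat f-f_P|\mid\mathbf Y].$$
We may therefore choose the alternative after seeing the labels.

We have $\mathbb En_J\lesssim n\pi_JM^{-2}$, and there are $2M^3$ strata. By Markov's inequality, with probability tending to one,
$$n_J\le M^2n\pi_J\ \text{ for all }J,\qquad\max_i|Y_i|\le n.\tag{B.5}$$
Fix such labels and argue conditionally on them. Define $s$ by (A.1), and put $h=(k/s)^{1/d}$, with $h=\infty$ if $s=0$. Note that $h\gtrsim n^{-1/d}$ and $\sum_{Y_i\in J_0}a_i\lesssim s$. We show that each of the four terms bounds $\mathcal E=\mathcal E(\mathbf Y)$ from below.

*Step 1: approximation error.* Take $J=J_0$, $t\asymp M^{-4/\alpha}\min\{h,1\}$ and $\eta=c_1t^\alpha$. Couple the covariates under $P_0$ and $P$ maximally, and use the same acceptance variables. A covariate differs only if its label is in $J_0$. This happens with probability $O(\eta t^d)$, and then both versions lie in $\mathbb B_t$.

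Move the differing points one at a time. If the ball holds at most $k$ accepted points, the set of neighbors does not change. Otherwise, moving an accepted point exchanges at most one neighbor for another, both in the ball. By Lemma A.1(c), up to a negligible term,
$$|\mathbb E_P\hat f-\mathbb E_{P_0}\hat f|\lesssim\frac Mk\,s\,\eta t^d=M\eta\,(t/h)^d\lesssim\eta M^{-3}.$$
The targets differ by at least a constant times $\eta M^{-2}$. Thus (T2) gives $\mathcal E\succeq\min\{h,1\}^\alpha$.

*Step 2: bagging error.* The rule depends only on the acceptance variables and on the covariates accepted at least once. For $J=J_0$ and $\eta=c_1t^\alpha$, the KL divergence between the two laws of these data is at most a constant times
$$\sum_{Y_i\in J_0}\min\{1,Ba_i\}\,\eta^2t^d\lesssim\min\{n,Bs\}\,t^{2\alpha+d}.$$
Take $t\asymp M^{-2/\alpha}(1+\min\{n,Bs\})^{-1/(2\alpha+d)}$. The divergence tends to zero, so (T1) gives
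$$\mathcal E\succeq(1+Bs)^{-\gamma}+n^{-\gamma}.$$
In particular, negligible terms can be absorbed from now on.

Put $H=M^{1/d}h$. If $H>M^{-2/\alpha}$, Step 1 gives $\mathcal E\succeq1$, which suffices. Otherwise, Lemma A.4 lets us replace $\hat f$ by $\hat f_H$ with $z=f_0$. This rule sees only *censored* covariates, in which every value outside $\mathbb B_H$ is replaced by a single symbol. In the remaining steps, $t=\max\mathcal H$.

*Step 3: sample error.* For $J\in\mathcal J^*$, take $\eta\asymp M^{-2}(1+nh^dg_J)^{-1/2}$. The censoring symbol has probability at least $1/2$. So the $\chi^2$ divergence for one censored covariate with label in $J$ is $O(\eta^2q_JH^d)$. By (B.5), the total KL divergence is at most a constant times
$$n_J\eta^2q_JH^d\le M^3\eta^2nh^dg_J\lesssim M^{-1}.$$
Now (T1) and (A.2) give $\mathcal E\succeq\Lambda_{1/2}(nh^d)$.

*Step 4: missing labels.* Suppose that $J$ contains a point with $\pi(y)\le s/(nM^8)$. This threshold tends to zero, so $J\in\mathcal J^*$. By (B.5), $n_J\lesssim sM^{-6}$. Take $\eta=c_1t^\alpha$ and couple the censored covariates maximally. Each one with label in $J$ differs with probability $O(\eta q_JH^d)$, so
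$$|\mathbb E_P\hat f_H-\mathbb E_{P_0}\hat f_H|\lesssim\frac Mk\,n_J\,\eta q_JH^d=\frac{M^2n_J}{s}\,\eta q_J\lesssim\eta q_JM^{-4}.$$
By (T2), $\mathcal E\succeq q_J$. Since $q$ is negligible outside $[-M,M)$, we obtain $\mathcal E\succeq\Psi(s/(nM^8))$.

Adding the four bounds and averaging over the labels completes the proof. □

### B.5. Proofs related to Section 4

*Proof of Theorem 4.1.* The output $\hat f$ of LSNN satisfies $|\hat f|\le M$ and
$$(\hat f-f_P)\int q_P=\Big(\sum_JS_J^1-\int yq_P\Big)-\hat f\Big(\sum_JS_J^0-\int q_P\Big).$$
The integrals outside $[-M,M)$ are negligible, and $\Lambda_\gamma(n)\gtrsim n^{-\gamma}$. Proposition A.3 therefore gives the upper bound.

For the lower bound, take $J\in\mathcal J^*$, $t\asymp M^{-2/\alpha}(1+ng_J)^{-1/(2\alpha+d)}$ and $\eta=c_1t^\alpha$. The KL divergence between samples from $P_{J,t,\eta}$ and $P_0$ is $O(n\eta^2g_Jt^d)=o(1)$. Apply (T1), Lemma A.6 and (A.2). The exponent follows from Lemma A.2(a). □

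*Proof of Theorem 4.2.* Fix $0<\zeta<\zeta(b)$ and take the stated parameters. Then $h^\alpha=n^{-\zeta}$ and $kB\ge n^{2\zeta}$. The inequality $\zeta<\zeta(b)$ implies
$$1-\zeta D>\zeta\max\{2,1/r\},\qquad 1-\zeta D-(2\zeta-b)_+>\zeta(1/r-1).$$
The left sides are the exponents of $nh^d$ and $nw$. Hence Proposition A.5 applies, and by Lemma A.2(a) each of its terms is $O(n^{-\zeta})$. This proves both upper bounds, because $\zeta(b^*)=\zeta(\infty)$.

Conversely, suppose that $\mathcal R_n^B\le n^{-\zeta}$ along a subsequence, where $\zeta>0$. By Proposition A.7, there are $h$ and $s\lesssim n$ for which all four terms are at most $n^{-\zeta+o(1)}$. Lemma A.2(a) then gives
$$h^d\le n^{-\zeta D+o(1)},\qquad nh^d\ge n^{\zeta\max\{2,1/r\}-o(1)},$$
$$Bs\ge n^{\zeta(2+D)-o(1)},\qquad s\le n^{1-\zeta(1/r-1)+o(1)}.$$
For $r=1$, the last inequality follows from $s\lesssim n$. The first pair implies $\zeta\le\zeta(\infty)$ for any $B$. For $B=\lceil n^b\rceil$, the second pair implies $\zeta(D+1+1/r)\le1+b$. □

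*Proof of Theorem 4.3.* Formula (4.1) follows from Theorem 4.1 and Lemma A.2(b).

For the stated parameters, $h^\alpha$ and $k^{-1/2}$ are at most $\exp(-c'\log^{2/3}n)$ for some $c'>0$. Both $nh^d$ and $nw/M$ equal $n^{1-o(1)}$. Since $g\lesssim\pi$, we have $\Psi(t)\lesssim\Lambda_{1/2}(1/t)$. Proposition A.5 and Lemma A.2(b) now give the rate.

The expected size of the under-sample equals the expected number of occupied bins. This is at most $2M/w+2+nP(|Y|>M)=n^{o(1)}$. □

*Proof of Theorem 4.4.* Use the normalization and notation from the proof of Lemma A.2(b). After a reflection, $r$ (or $\Delta$, in the bounded case) is attained on the positive side. Put $u=\sqrt{2\log n}$. Let $\tau_n=n^{-r}$ if $0<r<1$, and $\tau_n=e^{-\Delta u}$ in the bounded case. In both cases, $q=\tau_n^{1+o(1)}$ uniformly on $[u,u+1]$.

Let $\chi(y)=\min\{1,(y-u)_+\}$. Define $P$ by replacing the noise density with the density proportional to $\phi\,(1+\eta\chi)$. For a small constant $\eta>0$, we have $P\in\mathcal P_{\rm add}$. The total variation distance between the two samples is $O(nP_0(\varepsilon>u))=o(1)$. By (T1), it suffices to prove $f_P-f_0\ge\tau_n^{1+o(1)}$.

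Put $\bar\chi(y)=\mathbb E_{P_0}[\chi(y-\Theta)\mid Y=y]$. Then $q_P=q(1+\eta\chi)/(1+\eta\bar\chi)$, and so
$$(f_P-f_0)\int q_P=\eta\int(y-f_0)\,q(y)\,\frac{\chi(y)-\bar\chi(y)}{1+\eta\bar\chi(y)}\,dy.$$
Given $Y=y$, the law of $\Theta$ has density $\phi(y-\theta)/\pi(y)$ with respect to its unconditional law. We split the integral into three ranges.

*Range $y\le f_0$.* Here $\chi(y)=0$, so the integrand is nonnegative.

*Range $f_0<y\le u$.* Here $\bar\chi(y)\le\phi(u)/\pi(y)$. The contribution has modulus at most a constant times
$$\frac{u^2}n\sup_{[f_0,u]}\frac{q^2}g\le n^{-1+o(1)}+\tau_n^{2+o(1)}.$$
For $0<r<1$, this inequality follows from $q\lesssim g^\rho$ for every $\rho<r$. In the bounded case, (B.3) gives $q^2/g\lesssim\exp\{y^2/2-2(\Delta-\delta)y\}$ for every $\delta>0$, and this convex bound is largest at an endpoint.

*Range $y>u$.* The difference $\chi(y)-\chi(y-\Theta)$ is nonnegative when $\Theta\ge0$. It is at least $\delta_0$ when $\Theta\ge\delta_0$ and $y\in[u+1/2,u+1]$. Moreover,
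$$P_0(\Theta<0\mid Y=y)\le\frac{\phi(y)}{\pi(y)}\lesssim q(y),\qquad P_0(\Theta<\delta_0\mid Y=y)\le\frac{\phi(y-\delta_0)}{\pi(y)}=o(1),$$
where the last step uses (B.2). Hence
$$\chi-\bar\chi\ge\tfrac12\delta_0\mathbf 1_{[u+1/2,\,u+1]}-Cq .$$
The first term contributes at least $\tau_n^{1+o(1)}$. The second costs $O(\int_u^\infty yq^2)\le\tau_n^{2+o(1)}$.

Since $r<1$, the positive contribution dominates all the negative ones. This proves both lower bounds. In the bounded case, the matching upper bound is Theorem 4.3. □
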